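# SlowMo Has a Best Base Optimizer: Instance-Wise Optimality of Exponential Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

SlowMo (Wang et al., 2020) places a periodic AllReduce and a momentum step on top of an interchangeable base optimizer. We ask whether one base optimizer is best on every problem at once. We consider workers that share a data distribution, contact one peer per step, and on average take a stochastic gradient step. They may use nonlinear rules, send messages of any length, and even know the distribution. When the number $m$ of workers is a power of two, we prove that plain gossip on the one-peer exponential graph has the smallest expected loss in this class. This holds on every least-squares problem, at every iteration and for all hyperparameters, with no constant lost. Conversely, any uniformly optimal base must be gossip with weights $1/2$, and with $\tau$ inner steps one exists exactly when $m$ is a power of two or $m\ge 2^{\tau-1}$. For other $m$, a de Bruijn schedule matches every competitor once its mini-batch is enlarged by a factor $9/8$. For smooth non-convex losses, exponential gossip minimizes the consensus error to leading order in the noise.

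## 1 Introduction

A communication-efficient training method must decide what workers do between global synchronizations. They can work alone, as in Local SGD, or average with a peer, as in stochastic gradient push (SGP) (Assran et al., 2019). They can also exchange gradient trackers (Pu & Nedić, 2021), momentum buffers (Yu et al., 2019) or compressed corrections (Koloskova et al., 2019). These designs are usually compared through worst-case bounds, which cannot say which one is better on a given problem.

SlowMo isolates this decision, since its outer loop stays the same when the base optimizer is replaced. Wang et al. (2020) found experimentally that SGP is a better base than Local SGD. They also suggested that additional communication should only reduce the base optimizer's contribution to the error. This raises a natural question: *given one message per worker per step, is there a best base optimizer?*

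One might expect the answer to depend on the curvature, the noise and the slow momentum. On least-squares problems it depends on none of them. For $m=2^r$, the winner is SGP on the exponential graph, the topology of the original experiments. It sends one vector per step and knows nothing about the problem. Yet no base optimizer in our class improves on it, even one that forwards raw data and is tuned to the instance.

We also determine when a uniformly best base exists, and prove that it must be equal-weight gossip. At the other extreme, Local SGD is always the worst doubly stochastic schedule, although an individual extra exchange can be harmful. To our knowledge, earlier optimality results for decentralized SGD are worst-case statements up to constants, and these are the first exact, instance-wise ones.

## 2 The One-Peer Framework

There are $m\ge2$ workers, which start at $x_0\in\mathbb R^d$ and minimize $f(x)=\mathbb E F(x;\xi)$. Step $n=t\tau+k$, with $0\le k<\tau$, belongs to round $t$. At step $n$, worker $i$ holds $x_n^i$, draws $\xi_n^i$, and computes $g_n^i=\nabla F(x_n^i;\xi_n^i)$. Bars denote averages over workers, and $J=\frac1m\mathbf 1\mathbf 1^\top$.

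> **Algorithm 1: SlowMo with a gossip base** (Wang et al., 2020)
>
> **Input:** doubly stochastic matrices $P_n$; rates $\gamma_t,\alpha>0$; momentum $\beta\in[0,1)$; buffer $u_0=0$.
>
> In each round $t$:
> 1. For $n=t\tau,\dots,t\tau+\tau-1$, set $x^i\leftarrow\sum_j(P_n)_{ij}(x^j-\gamma_tg_n^j)$.
> 2. Compute the exact average $y$ of the $x^i$.
> 3. Set $u_{t+1}=\beta u_t+(\bar x_{t\tau}-y)/\gamma_t$, and restart all workers at $\bar x_{t\tau}-\alpha\gamma_tu_{t+1}$.

The *exponential schedule* is $P_n=\frac12(I+S^{2^{n\bmod r}})$, where $S$ is the cyclic shift and $r=\lceil\log_2m\rceil$. Push-sum weights stay equal to one on this schedule, so line 1 is SGP without inner momentum. Taking $P_n=I$ gives BMUF (Chen & Huo, 2016), and $P_n=J$ gives an AllReduce base.

Now replace line 1 by any rule whose average moves by $-\gamma_t\bar g_n$. Gradient tracking and compressed gossip have this property too. Unrolling the recursion gives

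$$\bar x_n=x_0-\sum_{s<n}a_{n,s}\,\bar g_s,\tag{1}$$

where, for $s$ in round $t'$ and $n$ in round $t$,

$$a_{n,s}=\gamma_t\quad(t'=t),\qquad a_{n,s}=\alpha\sum_{q=t'}^{t-1}\gamma_q\beta^{q-t'}\quad(t'<t).\tag{2}$$

Inner heavy-ball or Nesterov momentum changes only the array $a$, so we allow any real array.

At each step, every worker may send to one peer, chosen in advance. At the end of each round there is a barrier, where everything may be shared. The *reach set* $\mathcal C_{n,s}(j)$ consists of the workers that can have heard of $\xi_s^j$ when they form their $n$th iterate. It contains $j$, and between barriers it at most doubles per step. Hence

$$|\mathcal C_{n,s}(j)|\le N_{n,s}:=\begin{cases}\min\{2^{n-s},m\}&\text{if $s$ and $n$ are in the same round,}\\ m&\text{otherwise.}\end{cases}\tag{3}$$

**Definition 1.** A *one-peer method with array $a$* consists of a choice of peers and of measurable functions $x_n^i$ of the samples. We require that (1) holds, and that $x_n^i$ depends on $\xi_s^j$ only if $s<n$ and $i\in\mathcal C_{n,s}(j)$.

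The definition does not limit memory, computation, message length or the number of messages received.

Every array has a *gossip implementation*. Replace $P_{n-1}$ by $J$ whenever $\tau$ divides $n$, put $P^{n,s}=P_{n-1}\cdots P_s$, and let

$$x_n^i=x_0-\sum_{s<n}a_{n,s}\sum_jP^{n,s}_{ij}g_s^j.\tag{4}$$

For the array (2), this is exactly Algorithm 1. In general it amounts to gossiping the whole optimizer state.

## 3 Related Work

Delvenne et al. (2009) study consensus under a degree constraint. They use the counting argument behind (3) to show that de Bruijn graphs average fastest, and they prove near-optimality for a quadratic control cost. Ying et al. (2021) prove that the exponential schedule averages exactly in $\log_2m$ steps when $m=2^r$, and they derive upper bounds for momentum SGD on it. Ding et al. (2023) obtain fast exact averaging for other $m$. During training, however, noise enters at every step, and its size depends on the current disagreement. Fast averaging alone therefore does not rank methods by their loss.

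The closest analysis is that of Vogels et al. (2022). They compute the exact rate of gossip SGD with a static symmetric matrix on an isotropic Gaussian quadratic, through an *effective number of neighbors*. The squared row norms in our Appendix A are the terms of the series defining that quantity. We treat arbitrary quadratic data at finite time, with momentum, and we optimize over all protocols, including nonlinear ones.

Takezawa et al. (2026) sharpen the dependence of worst-case bounds on the topology. Versini et al. (2026) show that the stationary variance is independent of the topology to first order in the step size, whereas our comparison holds at every step size. Lu & De Sa (2021) and Kluger et al. (2026) give near-optimal minimax rates. They do not require (1), but their lower bounds concern specially constructed instances.

Our tools have classical origins. Second-moment recursions are standard for least-squares SGD (Défossez & Bach, 2015), and Lemma 2 is a projection argument in the style of Hájek (1968). The relabeling and Jensen argument for Theorem 3 follows an idea that Junk (2020) used for directed polymers.

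## 4 Worked Examples

We report no experiments. Three small calculations, with $\alpha=1$, show what a general comparison can and cannot claim.

**An extra exchange can hurt.** Let $m=3$, $x_0=\gamma=1$ and $F(x;\xi)=\xi x^2/2$, with $\xi$ uniform on $\{0,2\}$. Each gradient step multiplies an iterate by an independent sign. Two workers with second moments $v,v'$ therefore each have second moment $(v+v')/4$ after stepping and averaging.

Let workers 2 and 3 average for $\ell$ steps, take one step without communication, and then let workers 1 and 3 average for $\ell$ steps. The second moments now sum to at most $3\cdot2^{-\ell}$. If workers 1 and 2 average in the middle step, the sum is at least $1/4$. After one more step, the expected loss of the average is $1/18$ of this sum. The extra exchange thus multiplies the loss by at least $2^\ell/12$.

**The ranking of losses can reverse beyond quadratics.** Let $m=\tau=2$, $\gamma=1/2$, $x_0=1$ and $f'(x)=1+(3x+|x|)/4$, with additive noise uniform on $\{\pm\sigma\}$. Then $\mathbb E\bar x_2=-\frac12-\frac18\mathbb E|x_1^i|$. This equals $-\frac12-\frac\sigma{16}$ for Local SGD and $-\frac12-\frac\sigma{32}$ for SGP. Since $f'(-\frac12)=\frac34$, Local SGD wins by $3\sigma/128+O(\sigma^2)$.

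**The exponential schedule can waste messages.** For $m=5$, the consecutive hops 4 and 1 return information to its source. The corresponding two-step matrix has squared row norm $3/8$. Continuing to double the hop modulo 5 gives $1/4$.

## 5 Theoretical Results

We use the following assumptions. The appendices contain all proofs.

**Assumption 1 (Common distribution).** The samples $\xi_n^i$ are i.i.d., and the iterates of the methods compared have finite second moments.

**Assumption 2 (Quadratic problem).** A sample is a pair $\xi=(H_\xi,b_\xi)$ with finite second moments and $H_\xi\succeq0$, and $F(x;\xi)=\frac12x^\top H_\xi x-b_\xi^\top x$.

This covers least squares with any mini-batch size, with or without a well-specified model. Write $H=\mathbb EH_\xi$, $b=\mathbb Eb_\xi$ and

$$C(x)=\operatorname{Cov}\nabla F(x;\xi),\qquad \mathcal N(M)=\mathbb E[(H_\xi-H)M(H_\xi-H)].$$

The noiseless trajectory and its response matrices are

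$$\mu_n=x_0-\sum_{s<n}a_{n,s}\nabla f(\mu_s),\qquad R_{n,s}=a_{n,s}I-\sum_{s<u<n}a_{n,u}\nabla^2f(\mu_u)R_{u,s}.\tag{5}$$

Define recursively

$$\Sigma_n=\sum_{s<n}\frac{R_{n,s}\Gamma_sR_{n,s}^\top}{N_{n,s}},\qquad\Gamma_n=C(\mu_n)+\mathcal N(\Sigma_n).\tag{6}$$

Finally, let $\mathcal D_n=\frac1m\sum_i\mathbb E(x_n^i-\bar x_n)(x_n^i-\bar x_n)^\top$ measure disagreement.

**Theorem 1 (General Result).** *Fix any array $a$, and let Assumptions 1 and 2 hold.*

*(a) Every one-peer method satisfies $\mathbb E\bar x_n=\mu_n$ and*

$$\operatorname{Cov}(\bar x_n)\succeq\frac1m\sum_{s<n}R_{n,s}\Gamma_sR_{n,s}^\top,\qquad \mathcal D_n\succeq\sum_{s<n}\Big(\frac1{N_{n,s}}-\frac1m\Big)R_{n,s}\Gamma_sR_{n,s}^\top.\tag{7}$$

*In particular,*

$$\mathbb Ef(\bar x_n)\ge f(\mu_n)+\frac1{2m}\sum_{s<n}\operatorname{tr}\big(HR_{n,s}\Gamma_sR_{n,s}^\top\big).\tag{8}$$

*(b) If $m$ is a power of two, the gossip implementation on the exponential schedule attains equality in (7) and (8), for every problem and every $n$.*

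*(c) For every $m$ and every problem, some one-peer method that depends on $(H,b)$ attains equality for every $n$.*

Randomness independent of the data does not help, since part (a) applies after conditioning on it.

**Effect of tuning.** The comparison holds for each choice of $\alpha,\beta,\tau$ and $(\gamma_t)$. It therefore also holds after each base optimizer is tuned separately. More generally, the choice of array and the choice of communication decouple: whichever array is best for a problem, exponential gossip implements it optimally.

**Effect of momentum.** The slow buffer changes only at barriers, so Algorithm 1 reaches the optimum with one vector per message. With inner momentum, the optimum is reached by averaging the inner buffer along with the parameters, as in Yu et al. (2019). The unsynchronized inner Nesterov buffers used in the SlowMo experiments can never do better on a quadratic problem.

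Call a one-peer method *uniformly optimal* if, for every quadratic problem and every $n$, it minimizes $\mathbb Ef(\bar x_n)$ among one-peer methods with its array.

**Theorem 2 (Existence and Uniqueness).** *Fix $d$, $x_0$ and the SlowMo array (2). A uniformly optimal method exists if and only if $m$ is a power of two or $m\ge2^{\tau-1}$. Every uniformly optimal method coincides, on all inputs, with Algorithm 1 for matrices $P_n=\frac12(I+\Pi_n)$, where the $\Pi_n$ are permutation matrices.*

Thus any correction that takes the iterates away from equal-weight gossip is strictly suboptimal on some problem.

**Other network sizes.** Little is lost when no uniform optimum exists. Appendix A builds a one-peer *shuffle schedule* from a generalized de Bruijn graph.

**Corollary 1 (Any Number of Workers).** *Under Assumptions 1 and 2, for every $m$, $a$ and $n$, gossip on the shuffle schedule satisfies the following.*

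1. *Its expected loss is at most that of any schedule $P_n=\frac12(I+\Pi_n)$, including the exponential schedule.*
2. *With mini-batches of size $\lceil9B/8\rceil$, its expected loss is at most that of any one-peer method with mini-batches of size $B$.*

**The worst base.** The first example in Section 4 shows that more communication is not always better. Nevertheless, any gossip is at least as good as none.

**Theorem 3 (Local SGD Is the Worst Schedule).** *Let Assumptions 1 and 2 hold. For a doubly stochastic schedule $P$, let $\bar x_n^P$ be the average iterate of (4). For every convex $\phi:\mathbb R^d\to\mathbb R$,*

$$\mathbb E\phi(\bar x_n^J)\le\mathbb E\phi(\bar x_n^P)\le\mathbb E\phi(\bar x_n^I).$$

**Extension to non-convex losses.** For $L$-smooth losses, the analysis of Wang et al. (2020) controls the base optimizer's contribution by the time average of $L^2\operatorname{tr}\mathcal D_n$. Exponential gossip minimizes this quantity to leading order on each instance.

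**Theorem 4 (Non-Convex Losses).** *Let Assumption 1 hold, and let $f$ have Lipschitz gradient and Hessian. Suppose the stochastic gradient is $\nabla f(x)+\varepsilon\omega(x;\xi)$, where $\omega$ is centered, bounded and uniformly Lipschitz in $x$. Fix $a$, $m$ and $K$, and put*

$$\Lambda=\sum_{s<n<K}\Big(\frac1{N_{n,s}}-\frac1m\Big)\mathbb E\|R_{n,s}\,\omega(\mu_s;\xi)\|^2.$$

*As $\varepsilon\to0$, uniformly over one-peer methods,*

$$\sum_{n<K}\operatorname{tr}\mathcal D_n\ge\varepsilon^2\Lambda-O(\varepsilon^3).$$

*If $m$ is a power of two, exponential gossip attains $\varepsilon^2\Lambda+O(\varepsilon^3)$.*

## 6 Optimality Without the Periodic AllReduce

Theorem 1 and its proof remain valid without barriers, with $N_{n,s}=\min\{2^{n-s},m\}$ for all $s<n$ and no $P_n$ replaced by $J$. For $m=2^r$, an optimal way to drop line 2 is therefore to apply line 3 locally, and to gossip the slow buffer and the round's starting point along with the parameters. The "noaverage" variant of Wang et al. (2020) keeps those two vectors local. It has the same array, so it is never better.

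The bound also gives the exact limit on the learning rate.

**Corollary 2 (Largest Usable Learning Rate).** *Consider least squares with noiseless labels and mini-batches of $B$ centered Gaussian features. Let their covariance $H$ have eigenvalues $\lambda_j>0$, and suppose $x_0$ is not the minimizer $x^*$. Take no barriers and $a_{n,s}=\gamma\in(0,2/\lambda_{\max})$. Put*

$$\nu_j=\frac{\gamma^2\lambda_j^2}B\sum_{\ell\ge1}\frac{(1-\gamma\lambda_j)^{2\ell-2}}{\min\{2^\ell,m\}}.$$

*Some one-peer method has $\sum_n\mathbb E[f(\bar x_n)-f(x^*)]<\infty$ if and only if all $\nu_j<1$ and $\sum_j\nu_j/(1-\nu_j)<1$. Up to absolute constants, the supremum of such $\gamma$ is*

$$\min\Big\{\frac1{\lambda_{\max}},\ \frac{mB}{\operatorname{tr}H},\ \frac{\sqrt B}{\|H\|_F}\Big\}.$$

The last term does not improve with $m$. For $H=I$ and $B=1$, it caps the rate at order $d^{-1/2}$. For static symmetric gossip of bounded degree, this cap can be read off from Vogels et al. (2022). Corollary 2 shows that no one-peer implementation of SGD avoids it.

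## 7 Concluding Remarks

On quadratic problems with $2^r$ workers, exponential gossip is the best one-peer base for SlowMo. Equal weights are forced by uniform optimality, and other network sizes cost at most a factor $9/8$ in batch size. The results require a common data distribution, peers chosen independently of the data, and identity (1). They do not cover Adam or push-sum with unequal weights, and they do not say which array is best. Finding the best base for heterogeneous workers remains open.

## References

- M. Assran, N. Loizou, N. Ballas, M. Rabbat. Stochastic gradient push for distributed deep learning. ICML, 2019.
- K. Chen, Q. Huo. Scalable training of deep learning machines by incremental block training with intra-block parallel optimization and blockwise model-update filtering. ICASSP, 2016.
- A. Défossez, F. Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. AISTATS, 2015.
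- J.-C. Delvenne, R. Carli, S. Zampieri. Optimal strategies in the average consensus problem. Systems & Control Letters, 2009.
- L. Ding et al. DSGD-CECA: decentralized SGD with communication-optimal exact consensus algorithm. ICML, 2023.
- J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. Ann. Math. Statist., 1968.
- M. Imase, M. Itoh. Design to minimize diameter on building-block network. IEEE Trans. Computers, 1981.
- S. Junk. Comparison of partition functions in a space-time random environment. J. Stat. Phys., 2020.
- N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML, 2019.
- Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.
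- S. Pu, A. Nedić. Distributed stochastic gradient tracking methods. Math. Programming, 2021.
- Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
- L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021, 2026.
- T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. NeurIPS, 2022.
- J. Wang, V. Tantia, N. Ballas, M. Rabbat. SlowMo: improving communication-efficient distributed SGD with slow momentum. ICLR, 2020.
- B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan, W. Yin. Exponential graph is provably efficient for decentralized deep training. NeurIPS, 2021.
- H. Yu, R. Jin, S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019.

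## A Gossip Schedules

Index the workers modulo $m$. Let row $i$ of $Q$ put mass $1/2$ on each of $2i$ and $2i+1$. This is the generalized de Bruijn graph (Imase & Itoh, 1981). The matrix $2Q$ has two ones in each row and column, so by König's theorem it is a sum $T_0+T_1$ of permutation matrices. The *shuffle schedule* is

$$P_n=T_0^{-(n+1)}QT_0^n=\tfrac12\big(I+T_0^{-(n+1)}T_1T_0^n\big).$$

**Lemma 1.** *Consider the shuffle schedule, or the exponential schedule with $m=2^r$. Every reach set has exactly $N_{n,s}$ elements. All rows of $P^{n,s}$ have the same squared norm $\kappa_{n,s}$, and $\kappa_{n,s}\le9/(8N_{n,s})$. If $m=2^r$ or $2^{n-s}\le m$, then column $j$ of $P^{n,s}$ is uniform on $\mathcal C_{n,s}(j)$.*

*Proof.* Across a barrier $P^{n,s}=J$, and all claims hold. Otherwise let $\ell=n-s$. The reach sets are the supports of the columns of $P^{n,s}$.

For the exponential schedule and $\ell\le r$, the $\ell$ hops are distinct powers of two below $m$. Their $2^\ell$ subset sums are distinct modulo $m$, so each row and column has $2^\ell$ entries equal to $2^{-\ell}$. In particular, $P^{n,s}=J$ for $\ell\ge r$.

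For the shuffle schedule, $P^{n,s}=T_0^{-n}Q^\ell T_0^s$. Row $i$ of $Q^\ell$ is the law of $2^\ell i+V\bmod m$, with $V$ uniform on $\{0,\dots,2^\ell-1\}$. Each row therefore spreads $2^\ell$ equal atoms as evenly as possible.

If $2^\ell\le m$, all entries are $0$ or $2^{-\ell}$, and double stochasticity gives the claims. Otherwise all entries are positive. With $p=2^\ell\bmod m$,

$$m\kappa_{n,s}=1+\frac{p(m-p)}{4^\ell}\le1+\frac{p(m-p)}{(m+p)^2}\le\frac98,$$

because $(m+p)^2-8p(m-p)=(m-3p)^2$. If $p=0$, the matrix is $J$. ∎

## B Proofs

### B.1 Equivalent Updates

Define

$$w_s^j=g_s^j-\nabla f(\mu_s)-\nabla^2f(\mu_s)(x_s^j-\mu_s).$$

Identity (1) then reads

$$\bar x_n-\mu_n=-\sum_{s<n}a_{n,s}\big[\nabla^2f(\mu_s)(\bar x_s-\mu_s)+\bar w_s\big].$$

By (5), this triangular system is equivalent to

$$\bar x_n-\mu_n=-\sum_{s<n}R_{n,s}\bar w_s\quad\text{for all }n.\tag{9}$$

For a gossip implementation, the same induction applies to (4). Using $P^{n,u}P^{u,s}=P^{n,s}$ and $P^{n,s}\mathbf 1=\mathbf 1$, it gives

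$$x_n^i-\mu_n=-\sum_{s<n}\sum_jP_{ij}^{n,s}R_{n,s}w_s^j.\tag{10}$$

### B.2 Preliminaries

Call a square-integrable variable $\eta_{s,j}$ an *innovation* if it is a function of $\xi_s^j$ and the samples of earlier steps, and it has mean zero given those earlier samples. Integrating over $\xi_s^j$ first shows that $\eta_{s,j}$ is orthogonal to every square-integrable variable that does not depend on $\xi_s^j$. In particular, innovations with different indices are orthogonal.

Given a method, enlarge each reach set, once and for all, to a set $\mathcal C^+_{n,s}(j)$ of size exactly $N_{n,s}$. Define the column-stochastic matrices

$$U^{n,s}_{ij}=\mathbf 1\{i\in\mathcal C^+_{n,s}(j)\}/N_{n,s}.$$

**Lemma 2.** *Fix $n$. Let $Z_i$ be a square-integrable real function of $x_n^i$, let $\eta_{s,j}$ for $s<n$ be innovations, and put $W_i=\sum_{s,j}U_{ij}^{n,s}\eta_{s,j}$. Then*

$$\sum_i\mathbb E(Z_i-\bar Z)^2=\sum_i\mathbb E(Z_i-\bar Z-W_i+\bar W)^2+\sum_{s,j}\Big(\frac1{N_{n,s}}-\frac1m\Big)\big(2m\,\mathbb E[\bar Z\eta_{s,j}]-\mathbb E\eta_{s,j}^2\big).\tag{11}$$

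*Proof.* If $i\notin\mathcal C^+_{n,s}(j)$, then $\mathbb E[Z_i\eta_{s,j}]=0$. The workers in $\mathcal C^+_{n,s}(j)$ therefore carry the entire correlation of $m\bar Z$ with $\eta_{s,j}$, and

$$\sum_i\mathbb E[Z_iW_i]=\sum_{s,j}\frac{m\,\mathbb E[\bar Z\eta_{s,j}]}{N_{n,s}}.$$

Orthogonality gives $\sum_i\mathbb EW_i^2=\sum_{s,j}\mathbb E\eta_{s,j}^2/N_{n,s}$. Since $m\bar W=\sum_{s,j}\eta_{s,j}$, it follows that

$$\sum_i\mathbb E(Z_i-\bar Z)(W_i-\bar W)=\sum_{s,j}\Big(\frac1{N_{n,s}}-\frac1m\Big)m\,\mathbb E[\bar Z\eta_{s,j}],$$

$$\sum_i\mathbb E(W_i-\bar W)^2=\sum_{s,j}\Big(\frac1{N_{n,s}}-\frac1m\Big)\mathbb E\eta_{s,j}^2.$$

Expanding the square on the right of (11) finishes the proof. ∎

### B.3 General Treatment: Theorem 1

**Part (a).** On a quadratic problem, $w_s^j=g_s^j-Hx_s^j+b$, and its coordinates are innovations. Hence (9) gives $\mathbb E\bar x_n=\mu_n$. Put

$$\hat\Sigma_n=\frac1m\sum_i\mathbb E(x_n^i-\mu_n)(x_n^i-\mu_n)^\top,\qquad\hat\Gamma_n=\frac1m\sum_i\mathbb Ew_n^i(w_n^i)^\top.$$

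The matrix $C(\mu_n+z)$ equals $C(\mu_n)+\mathcal N(zz^\top)$ plus a term linear in $z$. With $z=x_n^i-\mu_n$, the linear term vanishes after averaging over workers and taking expectations. Thus

$$\hat\Gamma_n=C(\mu_n)+\mathcal N(\hat\Sigma_n),\qquad\operatorname{Cov}(\bar x_n)=\frac1m\sum_{s<n}R_{n,s}\hat\Gamma_sR_{n,s}^\top,\tag{12}$$

where the second identity follows from (9) and orthogonality.

For $v\in\mathbb R^d$, apply Lemma 2 with $Z_i=v^\top(x_n^i-\mu_n)$ and $\eta_{s,j}=-v^\top R_{n,s}w_s^j$. By (9), $\bar Z=\bar W$, so $m\,\mathbb E[\bar Z\eta_{s,j}]=\mathbb E\eta_{s,j}^2$. Therefore

$$v^\top\mathcal D_nv=\frac1m\sum_i\mathbb E(Z_i-W_i)^2+\sum_{s<n}\Big(\frac1{N_{n,s}}-\frac1m\Big)v^\top R_{n,s}\hat\Gamma_sR_{n,s}^\top v.\tag{13}$$

Since $\hat\Sigma_n=\mathcal D_n+\operatorname{Cov}(\bar x_n)$, we obtain

$$\hat\Sigma_n\succeq\sum_{s<n}R_{n,s}\hat\Gamma_sR_{n,s}^\top/N_{n,s}.$$

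The map $\mathcal N$ preserves the semidefinite order. Induction against (6) gives $\hat\Sigma_n\succeq\Sigma_n$ and $\hat\Gamma_n\succeq\Gamma_n$. Now (12) and (13) imply (7). Inequality (8) follows from $\mathbb Ef(\bar x_n)=f(\mu_n)+\frac12\operatorname{tr}(H\operatorname{Cov}\bar x_n)$.

The same induction shows that $\hat\Sigma_n=\Sigma_n$ for all $n$ if and only if, almost surely,

$$x_n^i=\mu_n-\sum_{s<n}\sum_jU_{ij}^{n,s}R_{n,s}\big(g_s^j-Hx_s^j+b\big)\quad\text{for all }n,i.\tag{14}$$

In that case (7) and (8) are equalities.

**Part (b).** Lemma 1 gives $P^{n,s}=U^{n,s}$, so (10) is (14).

**Part (c).** Use the peers of the shuffle schedule, and let workers forward everything they know. By Lemma 1 the reach sets need no enlargement. We can therefore take (14), with $(H,b)$ built in, as the definition of the iterates. Averaging (14) over $i$ gives (9), and hence (1), on every input. ∎

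### B.4 Special Case 1: Uniformly Optimal Methods

We prove Theorem 2. For $m=2^r$, existence is Theorem 1(b). For $m\ge2^{\tau-1}$, steps in the same round satisfy $2^{n-s}\le m$. Lemma 1 then gives $P^{n,s}=U^{n,s}$ for the shuffle schedule, so (14) holds.

Now fix a uniformly optimal method. By Theorem 1(c), it attains equality in (8) on every problem.

**Step 1: (14) is a polynomial identity.** Fix arbitrary values of the samples up to some step. Choose a finite set of admissible pairs that contains these values, contains $(I,0)$ and $(2I,0)$, and has a convex hull with nonempty interior. Take any distribution with exactly this support. Its mean Hessian satisfies $H\succ0$.

We have $R_{n+1,n}=a_{n+1,n}I$ with $a_{n+1,n}>0$. Equality in (8) at step $n+1$ therefore forces $\hat\Gamma_n=\Gamma_n$. So $M=\hat\Sigma_n-\Sigma_n\succeq0$ satisfies $\mathcal N(M)=0$. This gives $(I-H)M=(2I-H)M=0$, and hence $M=0$.

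Thus (14) holds almost surely. It holds at our fixed sample values, because they have positive probability. As the distribution varies with its support fixed, $(H,b)$ ranges over an open set, while $x_s^j$ and $g_s^j$ do not change. Both $\mu_n$ and $R_{n,s}$ are polynomials in $(H,b)$. Consequently (14) holds for all sample values, all symmetric $H$ and all $b$.

**Step 2: the method is linear in the gradients.** Put $H=0$ in (14), so that $R_{n,s}=a_{n,s}I$ and $\mu_n=x_0+\sum_sa_{n,s}b$. Comparing the constant terms and the coefficients of $b$ gives

$$x_n^i=x_0-\sum_{s<n}a_{n,s}\sum_jU_{ij}^{n,s}g_s^j,\qquad\sum_{s<n}a_{n,s}\big(U^{n,s}\mathbf 1-\mathbf 1\big)=0.\tag{15}$$

**Step 3: the weights multiply.** Fix $s$ and $n\ge s+2$ in round $t$. Consider samples that all have $H_\xi=I/\gamma_t$, with arbitrary $b_\xi$, and put $H=I/\gamma_t$ in (14). Then $g-Hx=-b_\xi$. For $u>s$ in this round, $R_{u,s}=\gamma_t(I-\gamma_tH)^{u-s-1}$. The iterates of step $u$ are therefore affine in the vectors $b_\xi$ of step $s$. Their coefficient matrix is $\gamma_tU^{s+1,s}$ for $u=s+1$, and zero for later $u$ in the round.

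Computing the coefficient at step $n$ from (15) instead gives

$$0=\gamma_tU^{n,s}-\gamma_tU^{n,s+1}U^{s+1,s}.$$

Hence, within a round,

$$U^{n,s}=U^{n,n-1}\cdots U^{s+1,s}.\tag{16}$$

**Step 4: conclusion.** Across rounds $U^{n,s}=J$. Let $n=t\tau+k$ with $k\ge1$, and assume inductively that the earlier one-step matrices have row sums one. By (16), the second identity in (15) becomes $k\gamma_t(U^{n,n-1}\mathbf 1-\mathbf 1)=0$. So $U^{n,n-1}$ is doubly stochastic.

Each of its columns has two entries $1/2$, one of them on the diagonal. It therefore equals $\frac12(I+\Pi_{n-1})$ for a permutation matrix $\Pi_{n-1}$. By (15) and (16), the method is Algorithm 1.

Finally, suppose $m<2^{\tau-1}$. Then $N_{\tau-1,0}=m$, so all entries of $U^{\tau-1,0}$ equal $1/m$. By (16) they are multiples of $2^{-(\tau-1)}$. Hence $m$ is a power of two. ∎

### B.5 Special Case 2: Gossip Bases

**Proof of Corollary 1.** By (10), every worker has mean $\mu_n$, and

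$$\operatorname{Cov}(x_n^i)=\sum_{s<n}\sum_j(P_{ij}^{n,s})^2R_{n,s}\big[C(\mu_s)+\mathcal N(\operatorname{Cov}x_s^j)\big]R_{n,s}^\top.\tag{17}$$

On the shuffle schedule all workers thus share one covariance. It obeys (6) with $\kappa_{n,s}$ in place of $1/N_{n,s}$.

For any schedule with weights $1/2$, a row of $P^{n,s}$ within a round consists of $2^{n-s}$ equal atoms. Its squared norm is at least that of the most even allocation, which is $\kappa_{n,s}$. Induction in (17), followed by (12), proves the first claim.

Enlarging the mini-batch multiplies $C$ and $\mathcal N$ by some $\theta\le8/9$, and leaves $\mu$ and $R$ unchanged. By Lemma 1, $\theta\kappa_{n,s}\le1/N_{n,s}$. Induction bounds the worker covariance by $\Sigma_n$ and the noise covariance by $\theta\Gamma_n$. Now (12) and (8) give the second claim. ∎

**Proof of Theorem 3.** For fixed samples, the iterates (4) are affine in each $P_u$ separately. Indeed, if $s\le u$, then $g_s$ does not depend on $P_u$. If $s>u$, then $P^{n,s}$ does not depend on $P_u$, and $g_s$ is affine in it by induction.

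By Birkhoff's theorem, each matrix outside a barrier is the mean of a random permutation matrix. Draw these independently of each other and of the data. Then $\bar x_n^P$ is the conditional mean, given the data, of the average iterate for the resulting permutation schedule.

Fix such a schedule, and let $V_n$ be the product of its permutations before step $n$. The matrix $V_n^{-1}P^{n,s}V_s$ is $I$ within a round and $J$ across rounds. After relabeling, the iterates are those of the schedule $I$ on permuted samples. Their average has the law of $\bar x_n^I$, and Jensen's inequality gives the upper bound.

For the lower bound, reassign the samples of each step by an independent uniform permutation. This preserves the law of $\bar x_n^P$. Let $\mathbb E_\pi$ average over these permutations only. Since $x_s^j$ does not depend on the permutation at step $s$,

$$\mathbb E_\pi g_s^j=\frac1m\sum_l\nabla F(\mathbb E_\pi x_s^j;\xi_s^l).$$

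Induction in (4) gives $\mathbb E_\pi x_n^i=\bar x_n^J$, and Jensen's inequality applies again. ∎

### B.6 Special Case 3: Gaussian Features

We prove Corollary 2. Let $M_n=(\mu_n-x^*)(\mu_n-x^*)^\top+\Sigma_n$. Gaussian fourth moments give

$$\Gamma_n=\big(HM_nH+\operatorname{tr}(HM_n)H\big)/B,$$

and here $R_{n,s}=\gamma(I-\gamma H)^{n-s-1}$. In an eigenbasis of $H$, put $y_{n,j}=\lambda_j(M_n)_{jj}$ and $c_{n,j}=\lambda_j(\mu_n-x^*)_j^2$. Let $\nu_j(\ell)$ be the $\ell$th term of $\nu_j$, including the prefactor. Then (6) becomes

$$y_n=c_n+\sum_{\ell=1}^n\operatorname{diag}(\nu(\ell))\,(I+\mathbf 1\mathbf 1^\top)\,y_{n-\ell}.$$

All terms are nonnegative, so $\sum_ny_n=\sum_{k\ge0}A^k\sum_nc_n$, where $A=\operatorname{diag}(\nu)(I+\mathbf 1\mathbf 1^\top)$. The vector $\sum_nc_n$ is finite and nonzero, and $A$ has positive entries. By Perron–Frobenius, $\sum_ny_n$ is finite exactly when $A$ has spectral radius below one.

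The matrix $A$ is similar to $\operatorname{diag}(\nu)+\sqrt\nu\sqrt\nu^{\top}$. By a Schur complement, this matrix is strictly below $I$ exactly under the stated condition.

The optimal excess loss at step $n$ is at most $\frac12\mathbf 1^\top y_n$. By (8), the excess loss at step $n+1$ is at least $\frac{\gamma^2\|H\|_F^2}{2mB}\mathbf 1^\top y_n$. Together with Theorem 1(c), this proves the criterion.

The criterion holds if $\sum_j\nu_j<1/2$ and fails if $\sum_j\nu_j\ge1$. Moreover,

$$\frac12\max\Big\{\frac{\gamma^2\|H\|_F^2}B,\frac{\gamma\operatorname{tr}H}{mB}\Big\}\le\sum_j\nu_j\le\frac{\gamma^2\|H\|_F^2}B+\frac{\gamma\operatorname{tr}H}{mB},$$

where the upper bound holds for $\gamma\le1/\lambda_{\max}$. This gives the order of the supremum. ∎

### B.7 Non-Convex Losses: Theorem 4

We may assume $\sum_{n<K}\operatorname{tr}\mathcal D_n\le\varepsilon^2\Lambda$, since otherwise the lower bound holds. Then (1), the Lipschitz gradient and induction give $\mathbb E\|x_n^i-\mu_n\|^2=O(\varepsilon^2)$ for $n<K$, with constants independent of the method.

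Write $w_s^j=\varepsilon\omega(\mu_s;\xi_s^j)+\rho_s^j$. The Lipschitz assumptions give

$$\|\rho_s^j\|=O\big(\|x_s^j-\mu_s\|^2+\varepsilon\|x_s^j-\mu_s\|\big),$$

so $\mathbb E\|\rho_s^j\|=O(\varepsilon^2)$.

For a unit vector $v$, apply Lemma 2 with $Z_i=v^\top(x_n^i-\mu_n)$ and $\eta_{s,j}=-\varepsilon v^\top R_{n,s}\omega(\mu_s;\xi_s^j)$. These innovations are bounded by $O(\varepsilon)$, and (9) gives $\mathbb E|\bar Z-\bar W|=O(\varepsilon^2)$. Hence

$$m\,\mathbb E[\bar Z\eta_{s,j}]=\mathbb E\eta_{s,j}^2+O(\varepsilon^3).$$

Drop the first term on the right of (11), divide by $m$, and sum over $n<K$ and over an orthonormal basis of vectors $v$. This is the lower bound.

For exponential gossip with $m=2^r$, induction in (4) gives $x_n^i-\mu_n=O(\varepsilon)$ surely, so $\rho_s^j=O(\varepsilon^2)$ surely. By (10) and Lemma 1, $Z_i=W_i+O(\varepsilon^2)$. The dropped term is then $O(\varepsilon^4)$, which proves the matching estimate. ∎
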